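\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\newcommand{\N}{\mathcal N}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Semilinear inverse heat source problems]{Large-data solvability and critical growth for semilinear parabolic control problems with unknown heat source}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The recovery of a time-independent heat source from the final temperature is studied for Dirichlet problems on bounded Lipschitz domains in $\R^d$, with a reaction term $g(x,u)$ whose derivative grows at most like $|u|^{q-1}$. In this setting the source cannot be eliminated, and the forward solution may blow up. We prove that if $q\le 1+4/d$, then a source in $H^{-1}$ exists for every final time and all initial and final states in $H^1_0$, without smallness or sign conditions. Under a coercivity condition the same holds for every $q$ below the Sobolev exponent. This covers all polynomials $g(u)$ for $d\le2$, and all polynomials of degree at most four for $d=3$. In both cases the number of sources is finite and odd for generic final states. Examples with $x$-dependent $g$ and smooth data show that neither exponent can be raised: above the first there may be no solution, and above the second there may be no bounded solution. The spatially discrete problem is solvable without any growth restriction.
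\end{abstract}

\maketitle

\section{Introduction}

Inverse problems for parabolic equations arise whenever a diffusion process has to be identified or designed from its state. The unknown is usually a coefficient or a source; see \cite{POV,IsakovBook} for the general theory. Before such a problem is discretized, one would like to know that it has a solution. This matters most in design problems, where the prescribed state has not been produced by an actual experiment.

This article concerns an unknown source. We look for a pair $\{p,u\}$ with
\begin{equation}\label{Eqn_u}
\left\{
\begin{array}{ll}
\partial_t u-\nabla\cdot(a(x)\nabla u)=g(x,u)+f(t,x)+p(x) & \text{in }(0,T)\times K,\\[1mm]
u=0 & \text{on }(0,T)\times\partial K,\\[1mm]
u(0,x)=u_0(x),\quad u(T,x)=\varphi(x) & \text{in }K.
\end{array}\right.
\end{equation}
Here $K\subset\R^d$ is a bounded Lipschitz domain, and the matrix $a$ is symmetric, measurable, bounded and uniformly positive definite. The reaction term $g$ is measurable in $x$ and $C^1$ in $u$, and for some $q>1$ it satisfies
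\begin{equation}\label{Growth}
|g(x,0)|\le C,\qquad |g_u(x,u)|\le C(1+|u|^{q-1}).
\end{equation}
One may think of a body that gains or loses heat by reaction or radiation. The distribution $p$ of a heater is set once, and it must produce the temperature $\varphi$ at time $T$.

For $g=0$, unique solvability is classical \cite{Rundell,Eidelman}, and $p$ is given by an explicit function of the elliptic operator. Arjmand and Ashyraliyev \cite{AA}, whose work is our starting point, evaluate this function by the Arnoldi algorithm in order to avoid restrictions on the dimension and on the structure of the operator. Linear problems with time-dependent weights or coefficients are treated in \cite{Isakov91,Kamynin}. For quasilinear equations, Gol'dman \cite{Goldman} studied uniqueness and approximation. Solov'ev \cite{Solovev} proved an existence theorem in the large for a quasilinear source problem; we have not been able to compare its hypotheses with ours. Equations with blow-up have been studied with time-dependent controls: see \cite{AQ} for optimal control with final observation, and \cite{FZ,Cubic} for controllability to trajectories by localized or boundary controls. A source that is constant in time cannot react to an incipient blow-up. We know of no earlier result that solves \eqref{Eqn_u} for large data when $g$ can cause blow-up, even for $g=u^3$ and $d=1$.

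Let $H=L^2(K)$ with norm $\|\cdot\|$, let $V=H^1_0(K)$, and let $A=-\nabla\cdot(a\nabla):V\to V'$. We put $\|v\|_V^2=\langle Av,v\rangle$, $G(x,u)=\int_0^ug(x,\sigma)\,d\sigma$, and
\[
E(v)=\tfrac12\|v\|_V^2-\int_KG(x,v)\,dx,\qquad \N(v)=1+\|v\|_V^2+\|v\|_{q+1}^{q+1}.
\]
The abstract form of \eqref{Eqn_u} is then
\begin{equation}\label{Eqn_abstract}
u_t+E'(u)=f+p,\qquad u(0)=u_0,\quad u(T)=\varphi.
\end{equation}
The Sobolev exponent is $q_S=\frac{d+2}{d-2}$ for $d\ge3$, and $q_S=\infty$ for $d\le2$. For $q<q_S$, a \emph{solution} is a pair $p\in V'$, $u\in C([0,T];V)$ that satisfies \eqref{Eqn_abstract} in $L^2(0,T;V')$. It is a \emph{bounded solution} if $p$ and $u$ are also bounded functions. The latter notion makes sense for every $q$.

We shall use a coercivity condition of Ambrosetti--Rabinowitz type \cite{AR}. It asks for $\theta_\pm\in[0,1]$ and $c,C>0$ such that, with $Xv=\theta_+\max(v,0)+\theta_-\min(v,0)$,
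\begin{equation}\label{Coercive}
E(v)-\langle E'(v),Xv\rangle\ge c\,\N(v)-C,\qquad v\in V\cap L^{q+1}(K).
\end{equation}

\begin{rmk}
Condition \eqref{Coercive} holds if $ug(x,u)/|u|^{q+1}$ tends to constants $b_\pm\ne0$ as $u\to\pm\infty$, uniformly in $x$. Indeed, take $\theta_\pm\in(\frac1{q+1},\frac12)$ if $b_\pm>0$, and $\theta_\pm=0$ if $b_\pm<0$. In particular it holds for $\pm|u|^{q-1}u$, for $\pm|u|^q$, and for every polynomial $g(u)$ of degree $q\ge2$.
\end{rmk}

Our aim is to determine how fast $g$ may grow if \eqref{Eqn_u} is to be solvable for all $T>0$, $u_0,\varphi\in V$ and $f\in L^2(0,T;H)$. There are two thresholds.
\begin{enumerate}
\item Under \eqref{Growth} alone, the problem is always solvable if $q\le1+4/d$ (Theorem \ref{Thm_Main}). For each larger $q$ there is a smooth example with no solution (Theorem \ref{Thm_Sharp1}).
\item Under \eqref{Growth} and \eqref{Coercive}, the problem is always solvable if $q<q_S$, and the solutions are bounded for regular data (Theorem \ref{Thm_Main}). For each $q>q_S$ there is a smooth example with no bounded solution (Theorem \ref{Thm_Sharp2}).
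\end{enumerate}
The main difficulty is that $p$ is unknown, so estimates for the forward problem do not apply. We remove $p$ by testing the equation at one time against the solution at another. This bounds $\|p\|_{V'}$ by a sublinear function of the dissipation $\int_0^T\|u_t\|^2dt$, while the energy identity bounds the dissipation linearly in $\|p\|_{V'}$.

Section \ref{Sec_Prelim} collects the tools. Section \ref{Sec_Discrete} discusses shooting and continuation for the spatially discrete problem. Section \ref{Sec_Main} contains the main theorem and a convergence result for Galerkin approximations. The two examples are constructed in Section \ref{Sec_Sharp}.

\section{Preliminaries}\label{Sec_Prelim}

We first fix the notation and recall some standard facts, and then prove two regularity lemmas.

\begin{itemize}
\item The norm of $L^r(K)$ is $\|\cdot\|_r$, and $(\cdot,\cdot)$ is the inner product of $H$. We often write $g(v)$ for $g(x,v)$, and we put $\delta_\tau v(t)=v(t+\tau)-v(t)$.
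\item Except in P5, we assume in this section that $q<q_S$. Then $\nu:=1-\frac d2+\frac d{q+1}$ lies in $(0,1)$, and $\kappa:=\frac{q+1}{q-1}>\max(1,\frac d2)$.
\item The following properties will be used.
\begin{itemize}
\item[P1.] By Sobolev embedding and interpolation,
\[
\|v\|_{q+1}\le C\|A^{(1-\nu)/2}v\|\le C\|v\|^\nu\|v\|_V^{1-\nu}.
\]
\item[P2.] Let $M=(1+\|v\|_{q+1}+\|w\|_{q+1})^{q-1}$. The inequalities of H\"older and Young give, for every $\eps>0$,
\begin{gather*}
\|g(v+w)-g(v)\|_{(q+1)/q}\le CM\|w\|_{q+1},\\
\big|E(v+w)-E(v)-\langle E'(v),w\rangle-\tfrac12\|w\|_V^2\big|\le CM\|w\|_{q+1}^2,\\
|E(v)|\le C\N(v),\qquad \|E'(v)\|_{V'}\le C\N(v)^{q/(q+1)},\\
|\langle E'(v),w\rangle|+|\langle E'(w),v\rangle|\le\eps\N(w)+C_\eps\N(v).
\end{gather*}
\item[P3.] The map $F\mapsto\int_0^te^{-(t-s)A}F(s)\,ds$ is compact from $L^\infty(0,T;L^{(q+1)/q})$ to $C([0,T];V)$. For $F\in L^2(0,T;H)$, its value $y$ lies in $C([0,T];V)$, and $y_t,Ay\in L^2(0,T;H)$.
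\item[P4.] Let $z$ be a weak solution of $z_t+Az=bz+F$, with $b\in L^\infty(0,T;L^\kappa)$ and $F$ bounded. Then
\[
\|z(t)\|_\infty\le C\big(\|z\|_{L^2(t-\varrho,t;H)}+\|F\|_\infty\big),\qquad 0<\varrho\le t\le T.
\]
The constant depends only on $K,a,\kappa,\varrho$ and the norm of $b$ on $(t-\varrho,t)$. If $z(0)$ is bounded, so is $z$. See \cite[Ch.~III, \S\S7--8]{LSU}.
\item[P5.] Let $u$ be a bounded weak solution of $u_t-\Delta u=g(x,u)+F$ with zero boundary values. Let $U:[t_0,t_1]\times\overline K\to(-\infty,\infty]$ be continuous. Where $U$ is finite, assume that it is smooth and that $U_t-\Delta U\ge g(x,U)+F$. If $U\ge u$ on the parabolic boundary, then $U\ge u$ everywhere. The corresponding statements hold for subsolutions, and for linear equations with a bounded potential.
\end{itemize}
\end{itemize}

{\bf Proof of P3.} The dual of P1 gives $\|A^{1/2+\nu/4}e^{-tA}F\|\le Ct^{-1+\nu/4}\|F\|_{(q+1)/q}$. Hence the integral is H\"older continuous in time with values in the domain of $A^{1/2+\nu/8}$, and the Arzel\`a--Ascoli theorem applies. The second assertion is maximal $L^2$ regularity.

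{\bf Proof of P5.} The function $(u-U)^+$ vanishes near the points where $U=\infty$. Use it as a test function and apply Gronwall's inequality.

\begin{lem}\label{Lem_Energy}
Let $q<q_S$ and $f\in L^2(0,T;H)$. Every solution has $u_t\in L^2(0,T;H)$, and for $0\le s\le t\le T$,
\begin{equation}\label{Energy}
E(u(t))-E(u(s))-\langle p,u(t)-u(s)\rangle=\int_s^t(f-u_t,u_t).
\end{equation}
\end{lem}

\begin{proof}
Constants may depend on the solution in this proof. Let $y=\int_0^te^{-(t-s)A}f\,ds$ and $v=u-y$. By P3,
\[
\int\|\delta_\tau y\|_V^2\le\int\|\delta_\tau y\|\,\|A\delta_\tau y\|=O(\tau).
\]
The function $v$ is bounded in $V$ and Lipschitz in $V'$, so $\|\delta_\tau v(0)\|^2=O(\tau)$. By P1 and P2,
\begin{align*}
\tfrac12\tfrac d{dt}\|\delta_\tau v\|^2+\|\delta_\tau v\|_V^2&\le C\|\delta_\tau u\|_{q+1}\|\delta_\tau v\|_{q+1}\\
&\le\tfrac12\|\delta_\tau v\|_V^2+C\|\delta_\tau v\|^2+C\|\delta_\tau y\|_V^2.
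\end{align*}
Gronwall's inequality gives $\int\|\delta_\tau u\|_V^2=O(\tau)$. Since $\int\|\delta_\tau u\|_{V'}^2=O(\tau^2)$, interpolation gives $\int\|\delta_\tau u\|_{q+1}^2=O(\tau^{1+\nu/2})$.

Let a superscript $\tau$ denote the average over $(t,t+\tau)$. Then
\[
u^\tau_t+E'(u^\tau)=f^\tau+p+R,\qquad R=g(u)^\tau-g(u^\tau).
\]
By P2, $\|R(t)\|_{(q+1)/q}\le C\tau^{-1}\int_0^\tau\|\delta_su(t)\|_{q+1}\,ds$. As $u_t^\tau=\delta_\tau u/\tau$, it follows that $\int|\langle R,u_t^\tau\rangle|=O(\tau^{\nu/2})$. Testing with $u_t^\tau$ thus gives \eqref{Energy} for $u^\tau$ and $f^\tau$, up to $o(1)$. Hence $u^\tau_t$ is bounded in $L^2(H)$. Therefore $u_t\in L^2(H)$ and $u_t^\tau\to u_t$ strongly, and we may pass to the limit.
\end{proof}

\begin{lem}\label{Lem_Bounded}
Let $q<q_S$. If $u_0,\varphi,A\varphi,f$ and $f_t$ are bounded, then every solution is bounded.
\end{lem}

\begin{proof}
The quotient $z=\delta_\tau u/\tau$ satisfies
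\begin{equation}\label{Quotient}
z_t+Az=bz+\delta_\tau f/\tau,\qquad b=\int_0^1g_u(x,u+\sigma\delta_\tau u)\,d\sigma,
\end{equation}
and $b$ is bounded in $L^\infty(L^\kappa)$ uniformly in $\tau$. By P4 and Lemma \ref{Lem_Energy}, $u_t$ is bounded for $t>T/2$. Hence $p-E'(u(t))=u_t-f$ is bounded in $L^\infty$ there. It tends to $p-E'(\varphi)$ in $V'$ as $t\to T$, so $p\in L^\infty$. Finally write $g(u)=\tilde bu+g(0)$ with $\tilde b\in L^\infty(L^\kappa)$, and apply P4 to $u$.
\end{proof}

\section{Numerical methods for the spatially discrete problem}\label{Sec_Discrete}

A symmetric discretization in space turns \eqref{Eqn_abstract} into
\begin{equation}\label{Eqn_discrete}
u_h'+\nabla E_h(u_h)=f_h+p_h,\qquad u_h(0)=u_{0,h},\quad u_h(T)=\varphi_h,
\end{equation}
in a finite-dimensional Euclidean space $V_h$. For the finite differences of \cite{AA}, the energy is $E_h(v)=\frac12(A_hv,v)-h^d\sum_jG(x_j,v_j)$. For a Galerkin method, $E_h$ is the restriction of $E$ to a subspace $V_h\subset V$ with the inner product of $H$, and $f_h$ is the projection of $f$.

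\subsection{Shooting method}

In terms of the source, the shooting iteration of \cite{AA} reads
\[
p^{k+1}=p^k+A_h\big(\varphi_h-u_h(T;p^k)\big).
\]
It is a contraction for $g=0$. For $g=cu$, however, it multiplies the error along an eigenvector of $A_h$ with eigenvalue $\lambda$ by $1-\lambda\int_0^Te^{(c-\lambda)t}dt$, so it diverges for large $c$. For superlinear $g$, the value $u_h(T;p^k)$ need not exist.

\subsection{A continuation method}

Instead we replace the data $f_h,\varphi_h$ by $\sigma f_h$ and $\varphi_\sigma=u_{0,h}+\sigma(\varphi_h-u_{0,h})$. Let $\Gamma$ be the set of pairs $(p_h,\sigma)$, $0\le\sigma\le1$, for which $p_h$ solves the resulting problem. The use of Sard's theorem below follows Chow, Mallet-Paret and Yorke \cite{CMY}.

\begin{thm}\label{Thm_Discrete}
Let $E_h\in C^2(V_h)$ be arbitrary. Problem \eqref{Eqn_discrete} has a solution for all $T>0$, $u_{0,h},\varphi_h\in V_h$ and $f_h\in L^2(0,T;V_h)$. If $E_h\in C^3$, then for almost every $\varphi_h$ the set $\Gamma$ contains a $C^1$ arc of finite length from $(\nabla E_h(u_{0,h}),0)$ to a point with $\sigma=1$.
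\end{thm}

\begin{proof}
We drop the index $h$. Let $(p,\sigma)\in\Gamma$ and $R=\|\varphi-u_0\|+1$. As long as $\|u-u_0\|\le R$, we have $\|u(t)-u_0-tp\|\le C(t+\sqrt t)$. If $\|p\|$ is large, this error stays below $1/4$ up to the time $t_1=(R-\frac12)/\|p\|<T$. Then $\|u(t_1)-u_0\|\le R$, and \eqref{Energy} on $[t_1,T]$ gives
\[
\tfrac14\|p\|\le(p,u(t_1)-\varphi_\sigma)\le E(u(t_1))-E(\varphi_\sigma)+\tfrac14\int_0^T\|f\|^2\le C.
\]
So $p$ is bounded on $\Gamma$. By \eqref{Energy} on $[0,T]$, so is $\int\|u_t\|^2$, and hence so is $\max_t\|u(t)\|$. Therefore $\Gamma$ is a compact subset of the open set on which $\Psi(p,\sigma)=u(T)-\varphi_\sigma$ is defined.

For $\sigma=0$, \eqref{Energy} forces $u_t=0$. The only zero of $\Psi(\cdot,0)$ is thus $\nabla E(u_0)$, and the Jacobian there is the positive definite matrix $\int_0^Te^{-t\nabla^2E(u_0)}dt$. Homotopy invariance of the Brouwer degree gives a zero for $\sigma=1$.

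Let $E\in C^3$. By Sard's theorem, almost every $\varphi$ is a regular value of the $C^2$ map $(p,\sigma)\mapsto u_0+(u(T)-u_0)/\sigma$, $\sigma>0$. For such $\varphi$, the zeros of $\Psi$ with $\sigma\ge0$ form a one-dimensional manifold with exactly one boundary point. The component of that point cannot be compact, so it leaves $\Gamma$ through $\sigma=1$.
\end{proof}

This proof gives no bound that is uniform in $h$. Theorem \ref{Thm_Sharp1} will show that the continuous problem can indeed be unsolvable.

\section{Solvability for large data}\label{Sec_Main}

\begin{thm}\label{Thm_Main}
Let $g$ satisfy \eqref{Growth}, and assume that either
\begin{itemize}
\item[(a)] $q\le1+4/d$, or
\item[(b)] $q<q_S$ and \eqref{Coercive} holds.
\end{itemize}
Then for all $T>0$, $u_0,\varphi\in V$ and $f\in L^2(0,T;H)$, the solutions of \eqref{Eqn_u} form a nonempty compact subset of $V'\times C([0,T];V)$. They are all bounded if $u_0,\varphi,A\varphi,f,f_t$ are bounded.

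Moreover, for fixed $T,u_0,f$ there is an open dense set of $\varphi\in V$ on which the number of solutions is finite and odd, and each solution is locally a $C^1$ function of $\varphi$.
\end{thm}

\subsection{An approach based on the dissipation}

The proof has three steps.

{\bf Step 1.} Control $u$ on short time intervals in terms of the dissipation, with no reference to $p$.

{\bf Step 2.} Carry this control to a time at which $u_t$ is of moderate size, and read off $p$ from the equation at that time. This gives an a priori bound.

{\bf Step 3.} Insert the solution formula of the linear problem into a degree argument.

\subsubsection{Analysis}

Let $q<q_S$ and let $\{p,u\}$ be a solution. We put
\[
D^2=1+\int_0^T\big(\|u_t\|^2+\|f\|^2\big)dt,\qquad n(t)=\N(u(t)),\qquad \xi(t)=E'(u(t))-p.
\]
Then $\xi=f-u_t$ almost everywhere, so
\begin{equation}\label{Basic}
\|u(t)-u(s)\|\le D|t-s|^{1/2},\qquad \int_0^T\|\xi\|^2dt<2D^2.
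\end{equation}
In particular, every interval $I\subset[0,T]$ contains a time $s$ with $\|\xi(s)\|^2\le2D^2/|I|$. We call such a time \emph{good for $I$}. Also, the right-hand side of \eqref{Energy} is at most $2D^2$ in absolute value.

\begin{lem}\label{Lem_Short}
Assume only \eqref{Growth} with $q<q_S$. Let $I=[t_0,t_1]\subset[0,T]$, $w=u-u(t_0)$ and $m=\max_I\|w\|_{q+1}$. Then
\begin{equation}\label{Short}
\max_I\|w\|_V^2\le C\big(D^2+n(t_0)+m^{q+1}\big).
\end{equation}
Furthermore, if $L\ge\max(D^2,n(t_0))$, then
\begin{equation}\label{Persist}
\max_In\le C_1L\quad\text{whenever}\quad|I|\le c_1L^{-1/\nu}.
\end{equation}
The positive constants $C,C_1,c_1$ depend only on $K,a,g,q$.
\end{lem}

\begin{proof}
Let $Y=D^2+n(t_0)+m^{q+1}$ and $P=p-E'(u(t_0))$. By \eqref{Energy} and P2,
\[
\langle P,w(t)\rangle=\tfrac12\|w(t)\|_V^2+O(Y),\qquad t\in I.
\]
Let $s$ be good for $I$. The equation at time $s$ reads
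\[
P=Aw(s)-\big(g(u(s))-g(u(t_0))\big)-\xi(s).
\]
We test it with $w(t)$. By \eqref{Basic}, $\|\xi(s)\|\,\|w(t)\|\le\sqrt2D^2$. Using P2 again, we obtain
\[
\tfrac12\|w(t)\|_V^2=\langle Aw(s),w(t)\rangle+O(Y),\qquad t\in I.
\]
The source no longer appears. The choice $t=s$ gives $\|w(s)\|_V^2=O(Y)$, and the case of general $t$ then gives \eqref{Short}.

If $m\le1$, then \eqref{Short}, \eqref{Basic} and P1 give $m^2\le CL|I|^\nu$. This is at most $1/4$ when $|I|\le c_1L^{-1/\nu}$ and $c_1$ is small. Since $m$ is continuous in $t_1$ and vanishes for $t_1=t_0$, we have $m\le1$ on all such intervals. Now \eqref{Persist} follows from \eqref{Short}.
\end{proof}

The next lemma compares two times that need not be close.

\begin{lem}\label{Lem_TwoTimes}
Assume (b). If $\xi(t)\in H$, then for every $s\in[0,T]$,
\begin{equation}\label{Two1}
n(t)\le C\big(n(s)+D^2+\|p\|_{V'}^2+D|t-s|^{1/2}\|\xi(t)\|\big).
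\end{equation}
If also $\xi(s)\in H$, then
\begin{equation}\label{Two2}
n(t)\le C\big(n(s)+D^2+D|t-s|^{1/2}(\|\xi(t)\|+\|\xi(s)\|)\big).
\end{equation}
\end{lem}

\begin{proof}
Write $v=u(s)$, $w=u(t)$ and $\zeta=(w-Xw)-(v-Xv)$. Both $|Xw-Xv|$ and $|\zeta|$ are pointwise at most $|w-v|$. Also $\N(Xv)\le n(s)$ and $\N(\zeta)\le C(n(s)+n(t))$. By \eqref{Energy} and the definition of $\xi$,
\begin{align*}
E(w)&\le E(v)+\langle p,w-v\rangle+2D^2,\\
\langle E'(w),Xw\rangle&=\langle p+\xi(t),Xw-Xv\rangle+\langle E'(w),Xv\rangle.
\end{align*}
We insert these into \eqref{Coercive} and absorb the last term by P2. This gives
\[
n(t)\le C\big(n(s)+D^2+D|t-s|^{1/2}\|\xi(t)\|+|\langle p,\zeta\rangle|\big).
\]
Young's inequality yields \eqref{Two1}. For \eqref{Two2}, substitute $p=E'(v)-\xi(s)$. By P2,
\[
|\langle p,\zeta\rangle|\le\eps\N(\zeta)+C_\eps n(s)+D|t-s|^{1/2}\|\xi(s)\|,
\]
and it remains to choose $\eps$ small.
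\end{proof}

\begin{lem}\label{Lem_Apriori}
Assume (a) or (b), and let $\|u_0\|_V+\|\varphi\|_V+\|f\|_{L^2(0,T;H)}\le R$. Then every solution satisfies
\[
\|p\|_{V'}+D+\max_{[0,T]}n\le C(K,a,g,q,T,R).
\]
\end{lem}

\begin{proof}
By \eqref{Energy} on $[0,T]$, and then by P2,
\begin{equation}\label{Close}
D^2\le C(1+\|p\|_{V'})\le C\big(n(s)^{q/(q+1)}+\|\xi(s)\|\big)
\end{equation}
whenever $\xi(s)\in H$. We look for a time $s$ at which the right-hand side is small compared with $D^2$.

\emph{Case (a).} We may take $q=1+4/d$. Then P1 and \eqref{Basic} give
\[
m^{q+1}\le C(D^2|I|)^{2/d}\max_I\|w\|_V^2.
\]
So there is $\eta>0$ such that the last term of \eqref{Short} can be absorbed when $D^2|I|\le\eta$. On such intervals, $\max_In\le C(D^2+n(t_0))$. After $k$ steps,
\begin{equation}\label{Steps}
n(t)\le C_kD^2\quad\text{for}\quad t\le\min(T,k\eta/D^2).
\end{equation}
If $D^2\ge k\eta/T$, we take a good time for $[0,k\eta/D^2]$ in \eqref{Close} and obtain
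\[
D^2\le C_kD^{2q/(q+1)}+Ck^{-1/2}D^2,
\]
where $C$ is independent of $k$. Fixing $k$ large, we conclude that $D$ is bounded. A bounded number of steps in \eqref{Steps} now covers $[0,T]$. Thus $n$ is bounded, and so is $p$ by \eqref{Close}.

\emph{Case (b), bounds for $D$ and $p$.} By \eqref{Persist}, $n\le CD^2$ on $[0,\tau_0]$, where $\tau_0=\min(T,cD^{-2/\nu})$. Fix an integer $k\ge q/\nu$ and put
\[
\varrho=(T/\tau_0)^{1/k}\le CD^{2/(k\nu)}\le CD^{2/q}.
\]
For $0\le j\le k$, let $s_j$ be good for $[0,\varrho^j\tau_0]$. Since $|s_{j+1}-s_j|\le\varrho^{j+1}\tau_0$, estimate \eqref{Two2} gives
\[
n(s_{j+1})\le Cn(s_j)+CD^2\sqrt\varrho.
\]
The number of steps is fixed, so $n(s_k)\le CD^{2+1/q}$. As $s_k$ is good for $[0,T]$, \eqref{Close} becomes
\[
D^2\le C(1+\|p\|_{V'})\le CD^{2-1/(q+1)}.
\]
Hence $D$ and $\|p\|_{V'}$ are bounded.

\emph{Case (b), bound for $n$.} Estimate \eqref{Two1} now reads
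\begin{equation}\label{Two3}
n(t)\le C_2n(s)+C_2|t-s|^{1/2}\|\xi(t)\|.
\end{equation}
Put $\Lambda=2\max(1,C_1,C_2)$ and $L_j=\Lambda^j\max(D^2,n(0))$. Suppose that $n(t_*)\ge L_{J+1}$. For $0\le j\le J$, let $t_*-\ell_j$ be the last time before $t_*$ at which $n=L_j$.

Let $j<J$. On $(t_*-\ell_{j+1},t_*)$ we have $n\ge2C_2L_j$. So \eqref{Two3} with $s=t_*-\ell_j$ gives $L_j^2\le\ell_j\|\xi(t)\|^2$ almost everywhere on that interval. Integration gives $L_j^2\ell_{j+1}\le2D^2\ell_j$, and hence $\ell_{j+1}\le2\Lambda^{-2j}\ell_j$. On the other hand, $n(t_*)>C_1L_J$, so \eqref{Persist} bounds $\ell_J$ from below. Altogether,
\[
c_1L_0^{-1/\nu}\Lambda^{-J/\nu}\le\ell_J\le2^J\Lambda^{-J(J-1)}T.
\]
This bounds $J$, and therefore $n$.
\end{proof}

\begin{rmk}
Once $p$ is bounded, the last part of the proof is an a priori estimate for the forward problem. For the model equation with $g=|u|^{q-1}u$, such an estimate in the whole range $q<q_S$ is due to Quittner \cite{Quittner}. We gave a direct argument because here $a$ is only measurable and $p$ is only in $V'$.
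\end{rmk}

\begin{proof}[Proof of Theorem \ref{Thm_Main}]
Let $\mathcal X=C([0,T];V)$. For $u\in\mathcal X$, define
\begin{align}
y[u](t)&=e^{-tA}u_0+\int_0^te^{-(t-s)A}\big(g(u(s))+f(s)\big)ds,\nonumber\\
p[u]&=A(I-e^{-TA})^{-1}\big(\varphi-y[u](T)\big),\label{Formula}\\
\Phi(u)(t)&=y[u](t)+(I-e^{-tA})A^{-1}p[u].\nonumber
\end{align}
Formula \eqref{Formula} is the linear solution formula used in \cite[\S4.2]{AA}. A pair $\{p,u\}$ is a solution exactly when $u=\Phi(u)$ and $p=p[u]$. By P2 and P3, $\Phi$ is continuous and compact on $\mathcal X$.

We deform $\Phi$ in two stages. First replace $f$ and $\varphi$ by $\sigma f$ and $u_0+\sigma(\varphi-u_0)$, and let $\sigma$ decrease from $1$ to $0$. The fixed points stay bounded by Lemma \ref{Lem_Apriori}. Then, with $f=0$ and $\varphi=u_0$, replace $g$ by $\sigma g$ and again let $\sigma$ decrease to $0$. During this stage \eqref{Energy} forces $u_t=0$, so the only fixed point is $u\equiv u_0$. The final map is constant. Hence the Leray--Schauder degree of $I-\Phi$ on a large ball equals one. The set of fixed points is therefore nonempty, and it is compact because it is closed and bounded and $\Phi$ is compact. The assertion on bounded solutions is Lemma \ref{Lem_Bounded}.

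For the last assertion, let $\mathcal D$ be the set of $p\in V'$ for which the forward problem $u=y[u]+(I-e^{-tA})A^{-1}p$ has a solution in $\mathcal X$. The Gronwall argument of Lemma \ref{Lem_Energy} gives uniqueness for this problem and for its linearization. The map $u\mapsto y[u]$ is $C^1$ with compact derivative. By the Fredholm alternative and the implicit function theorem, $\mathcal D$ is open and $u$ is a $C^1$ function of $p$.

Let $S(p)=u(T)$. Its derivative is a compact perturbation of the isomorphism $(I-e^{-TA})A^{-1}:V'\to V$, so $S$ is a Fredholm map of index zero. It is proper by Lemma \ref{Lem_Apriori}, P3 and \eqref{Formula}. The regular values of a proper $C^1$ Fredholm map of index zero form an open dense set \cite{Smale}. Over a regular value there are finitely many solutions, and $S$ is a local $C^1$ diffeomorphism at each of them. They are nondegenerate fixed points of $\Phi$. Their indices are thus $\pm1$ and sum to one, so their number is odd.
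\end{proof}

\subsection{Galerkin approximation}

Let $V_h\subset V$ be finite-dimensional spaces with $\operatorname{dist}_V(v,V_h)\to0$ as $h\to0$, for every $v\in V$. Let $u_{0,h}\to u_0$ and $\varphi_h\to\varphi$ in $V$. The Galerkin problems \eqref{Eqn_discrete} are solvable by Theorem \ref{Thm_Discrete}.

\begin{thm}
In the setting of Theorem \ref{Thm_Main}, assume (a), or (b) with $\theta_+=\theta_-$. Every sequence of Galerkin solutions with $h\to0$ has a subsequence that converges to a solution $\{p,u\}$ of \eqref{Eqn_u} in the following sense: $u_h\to u$ in $C([0,T];L^{q+1})$, and $(p_h,\zeta_h)\to\langle p,\zeta\rangle$ whenever $\zeta_h\in V_h$ and $\zeta_h\to\zeta$ in $V$.
\end{thm}

\begin{proof}
Under these assumptions, all test functions in Lemmas \ref{Lem_Short}--\ref{Lem_Apriori} are linear combinations of values of the solution. The lemmas therefore hold in $V_h$, uniformly in $h$, with $p_h$ measured in the dual norm of $(V_h,\|\cdot\|_V)$. So $u_h$ is bounded in $L^\infty(V)\cap H^1(H)$. By the Arzel\`a--Ascoli theorem and P1, a subsequence converges to some $u$ in $C([0,T];L^{q+1})$, and weakly in $L^2(V)\cap H^1(H)$.

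The functionals $T^{-1}\int_0^T(u_h'+E'(u_h)-f)\,dt$ agree with $p_h$ on $V_h$, and they converge weakly in $V'$ to some $p$. Passing to the limit in the Galerkin equations gives \eqref{Eqn_abstract}. Finally $u\in C([0,T];V)$ by P3.
\end{proof}

\section{Sharpness of the exponents}\label{Sec_Sharp}

In this section $K$ is the unit ball, $A=-\Delta$, and $u_0=\varphi=0$.

\subsection{The exponent $1+4/d$}

We construct a curve of equilibria that has finite length in $H$ and ends at an unbounded function. A weak force moves the state along this curve. Every candidate source then either lets the state reach the singular end or carries it back past the target. Barriers that slide along a family of equilibria were used by Chang, Ding and Ye \cite{CDY} for the harmonic map flow.

\begin{thm}\label{Thm_Sharp1}
Let $d\ge1$ and $q>1+4/d$. There is $g\in C^\infty(\overline K\times\R)$ which satisfies \eqref{Growth}, with an exponent that is at most $q$ and less than $q_S$, and has the following property. For every sufficiently large $T$ there is a smooth $f$ for which \eqref{Eqn_u} has no solution.
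\end{thm}

\begin{proof}
We may assume that $q<q_S$. Choose $\alpha$ with $\frac2{q-1}<\alpha<\frac d2$, and put $\beta=d-2\alpha>0$. Let $\lambda_1<\lambda_2$ be the first two eigenvalues of $A$, and let $\phi>0$ be the first eigenfunction.

{\bf Step 1. The reaction term.} Take a smooth $\omega$ with $\omega=|x|^2$ near $0$, $\omega=1$ for $|x|\ge\frac12$, and $0<\omega\le1$ for $x\ne0$. Take a smooth nonincreasing $\ell$ with $\ell(\sigma)=1$ for $\sigma\le1$, $\ell(\sigma)=e^{-1/(2-\sigma)}$ for $\frac32\le\sigma<2$, and $\ell(\sigma)=0$ for $\sigma\ge2$. Put
\[
\rho(x,\sigma)=\ell(\sigma)+(1-\ell(\sigma))\omega(x),\qquad Z=\phi\rho^{-\alpha/2},\qquad W(x,\sigma)=\int_0^\sigma Z(x,\sigma')\,d\sigma'.
\]
Then $\max(\ell,\omega)\le\rho\le1$ and $Z\ge\phi$. We have $W(0,\sigma)\to\infty$ as $\sigma\uparrow2$, and $W(0,\sigma)=\infty$ for $\sigma\ge2$. Thus $(x,\sigma)\mapsto(x,W)$ is a diffeomorphism from $\{\rho>0\}\subset K\times\R$ onto $K\times\R$. We define
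\[
g(x,W(x,\sigma))=-\Delta_xW(x,\sigma).
\]
This function is smooth up to $\partial K$, because
\begin{equation}\label{Linear}
g(x,u)=\lambda_1u\quad\text{if }|x|\ge\tfrac12\text{ or }u\le\phi(x).
\end{equation}
Since $|\nabla\omega|^2\le C\omega\le C\rho$, we have $|g_u(x,W)|=|\Delta_xZ|/Z\le C/\rho$.

Suppose that $\rho=\rho(x,\sigma)$ is small, and let $\Lambda=\log(1/\rho)$. Then $\sigma\ge2-1/\Lambda$. For $\sigma'$ between $2-1/(\Lambda-1)$ and $2-1/\Lambda$ we have $\rho(x,\sigma')\le(e+1)\rho$. Hence $W(x,\sigma)\ge c\rho^{-\alpha/2}\Lambda^{-2}$. As $\alpha(q-1)>2$, this gives $1/\rho\le CW^{q-1}$ and proves \eqref{Growth}.

{\bf Step 2. Barriers.} For real $\sigma_0$ and $\epsilon$, let $U=W(x,\sigma_0+\epsilon(\beta t+\omega(x)))$. Where $U$ is finite, $U_t-\Delta U-g(x,U)=\epsilon Z\Theta$, with
\[
\Theta=\beta-\Delta\omega-2\nabla_x\log Z\cdot\nabla\omega-\epsilon\,\frac{Z_\sigma}Z|\nabla\omega|^2.
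\]
The last term is $O(|\epsilon|)$, since $|Z_\sigma|/Z\le C/\rho$. Near the origin, $\Delta\omega=2d$ and $\nabla_x\log Z\cdot\nabla\omega\ge-2\alpha-C|x|$. Hence $\Theta\le-\beta+C|x|+C|\epsilon|\le0$ in a fixed ball around $0$ when $|\epsilon|$ is small. Outside that ball, $|\Theta|\le C$ and $Z\le C\phi$. So there is $B>0$ with $Z\Theta\le B\phi$ for all $\sigma_0$ and all small $|\epsilon|$.

Consequently, for the force $B\epsilon\phi$, the function $U$ is a subsolution if $\epsilon>0$ and a supersolution if $\epsilon<0$. Also, for $k>0$, the function $W(x,kt)$ is a supersolution for the force $k\phi$, because $Z\ge\phi$. All these barriers vanish on $\partial K$.

{\bf Step 3. The data and the shape of the source.} Let $L=4/\beta$. Take a smooth $\eta$ with $0\le\eta\le1$, $\eta=1$ on $[0,3/\beta]$, and $\eta=0$ on $[L,\infty)$. For small $\eps>0$, put
\[
f=4B\eps\,\eta(\eps t)\phi,\qquad T=\eps^{-1}\big(L+(4BL+2)/\beta\big).
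\]
Suppose that $\{p,u\}$ is a solution. It is bounded by Lemma \ref{Lem_Bounded}. We claim that if $\eps$ is small, then
\begin{equation}\label{Shape}
|p-c_*\phi|\le B\eps\phi\quad\text{for some }c_*\in\R.
\end{equation}
The constants below do not depend on $\eps$ or on the solution.

By \eqref{Energy}, $\int\|u_t\|^2\le\int\|f\|^2\le C\eps$, so $D\le C$. By \eqref{Persist}, $n\le C$ on an initial interval of fixed length. Evaluating $p=E'(u)-\xi$ at a good time for that interval gives $\|p\|_{V'}\le C$.

Let $t_\eps=\eps^{-1/4}$ and $I=[T-t_\eps-2,T]$. On $I$ we have $f=0$ and $\|u\|^2\le C\eps^{3/4}$. By \eqref{Energy}, also $E(u)-\langle p,u\rangle\le C\eps$ on $I$. So at any time in $I$ at which $\|u\|_{q+1}\le1$, we have $\|u\|_V\le C$, and then $\|u\|_{q+1}\le\frac12$ by P1. By continuity, starting from $u(T)=0$, the bound $\|u\|_{q+1}\le1$ holds throughout $I$.

We can now apply P4 to \eqref{Quotient} on subintervals of $I$ of length one. It gives $\|u_t\|_\infty\le C\sqrt\eps$, and hence $\|u\|_\infty\le C\eps^{1/4}$, on $[T-t_\eps-1,T]$. By \eqref{Linear}, the equation is linear on this interval. Therefore
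\[
p=u_t(T)=e^{-t_\eps(A-\lambda_1)}u_t(T-t_\eps).
\]
Let $c_*\phi$ be the orthogonal projection of $p$ onto the span of $\phi$. By smoothing and Hopf's lemma, $|e^{-A}v|\le C\|v\|\phi$ for $v\in H$. It follows that $|p-c_*\phi|\le Ce^{-(\lambda_2-\lambda_1)t_\eps}\phi$, which proves \eqref{Shape}.

{\bf Step 4. Contradiction.} Suppose first that $c_*\ge-2B\eps$. Then $f+p\ge B\eps\phi$ for $t\le3/(\beta\eps)$. By P5,
\[
u\ge W\big(x,\eps(\beta t+\omega-1)\big)\quad\text{for }t<(2+\eps)/(\beta\eps).
\]
The right-hand side is unbounded on this set, while $u$ is bounded.

Suppose next that $c_*<-2B\eps$, so that $p\le-B\eps\phi$. Comparison with $W(x,4B\eps t)$ gives $u(L/\eps)\le W(\cdot,4BL)$. For $t\ge L/\eps$ we have $f=0$, and P5 gives
\[
u\le W\big(x,4BL+1-\beta(\eps t-L)-\eps\omega\big).
\]
At $t=T$ this implies $u(T)\le W(\cdot,-1)=-\phi$, which contradicts $u(T)=0$.
\end{proof}

\subsection{The Sobolev exponent}

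The second example imitates an inverse-square potential, for which solutions of the heat equation are singular at the origin \cite{BG}.

\begin{thm}\label{Thm_Sharp2}
Let $d\ge3$ and $q>q_S$. There are $g\in C^\infty(\overline K\times\R)$ satisfying \eqref{Growth} and \eqref{Coercive}, and a smooth $f=f(t)$, such that \eqref{Eqn_u} has no bounded solution when $T$ is sufficiently large.
\end{thm}

\begin{proof}
Let $r=|x|$ and $\alpha_0=\frac2{q-1}<\frac{d-2}2$. Choose
\[
\alpha_0<\alpha_1<\alpha_2<\min\big(\tfrac{d-2}2,\alpha_0+2\big),
\]
and put $\mu_j=\alpha_j(d-2-\alpha_j)$. Then $-\Delta r^{-\alpha_j}=\mu_jr^{-\alpha_j-2}$, and $0<\mu_0<\mu_1<\mu_2<(d-2)^2/4$. Let $M=(2\mu_1+2)/(\mu_1-\mu_0)$.

Take a smooth odd function $k$ with $k=0$ on $[-1,1]$, $k'\le\mu_1$ everywhere, $k(v)\ge\mu_1(v-2)$ for $v\le M$, and $k(v)=-v^q$ for large $v$. Define
\[
g(x,u)=r^{-\alpha_0-2}k(r^{\alpha_0}u).
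\]
This function vanishes where $r^{\alpha_0}|u|\le1$, so it is smooth. It satisfies $|g_u|\le C|u|^{q-1}$ and $g_u\le\mu_1r^{-2}$. For small $c>0$ we have $\int_0^vk\le\frac12\mu_2v^2-c|v|^{q+1}$, that is,
\[
G(x,u)\le\tfrac12\mu_2r^{-2}u^2-c|u|^{q+1}.
\]
Hardy's inequality now gives \eqref{Coercive} with $\theta_\pm=0$.

Let $F=M(2d+\mu_1)$, and let $f$ be smooth with $f=F$ on $[0,M]$ and $f=0$ on $[M+1,\infty)$. Suppose that $\{p,u\}$ is a bounded solution. Put $\|v\|_*=\|r^{\alpha_2}v\|_\infty$ and $\gamma=\mu_2-\mu_1$. Let $z$ be a bounded solution of $z_t+Az=bz+Q$, where $b$ is bounded and $b\le\mu_1r^{-2}$. Comparison with time-dependent multiples of $r^{-\alpha_2}$ gives
\[
\|z(t)\|_*\le e^{-\gamma t}\|z(0)\|_*+\int_0^te^{-\gamma(t-s)}\|Q(s)\|_*\,ds.
\]
Applied to $u$, this yields $\|u(\tau)/\tau\|_*\le\|p\|_*+F$ for small $\tau$. We then apply it to \eqref{Quotient}. Since $\delta_\tau u(T-\tau)/\tau\to p$ in $V'$ as $\tau\to0$, we obtain
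\[
\|p\|_*\le e^{-\gamma T}(\|p\|_*+C),
\]
with $C$ independent of $T$. For large $T$, therefore, $|p|\le r^{-\alpha_2}\le r^{-\alpha_0-2}$.

For $0\le t<M$, let
\[
U=Mr^{-\alpha_0}-(M-t)r^{-\alpha_1}-Mr^2.
\]
This function is nonpositive on the parabolic boundary and tends to $-\infty$ at the origin. Since $r^{\alpha_0}U\le M$, we have $g(x,U)\ge\mu_1r^{-2}(U-2r^{-\alpha_0})$. By the choice of $M$ and $F$,
\[
U_t-\Delta U-g(x,U)\le r^{-\alpha_1}-2r^{-\alpha_0-2}+F\le f+p.
\]
Hence $u\ge U$ by P5. Letting $t\to M$, we obtain $u(M)\ge M(r^{-\alpha_0}-r^2)$. This contradicts the boundedness of $u$.
\end{proof}

\begin{rmk}
Both examples depend on $x$, and Theorem \ref{Thm_Sharp2} does not exclude unbounded solutions of finite energy. We do not settle the endpoint $q=q_S$ under \eqref{Coercive}, nor the pure power $g=|u|^{q-1}u$ for $q\ge q_S$. Theorem \ref{Thm_Main} does not assert that the source is unique.
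\end{rmk}

\end{document}
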